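\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\bx}{\bm x}
\newcommand{\bw}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\mm}{\bm m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Net}{\mathcal N}
\newcommand{\Hs}{\mathcal H^s}
\newcommand{\An}{\mathcal A}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\mg}{mag}
\DeclareMathOperator{\rk}{rk}

\title{Floor--Exponential Networks with Minimal Neuron Count\\ Pay One Extra Dimension in Bit Complexity}
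\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether using the fewest possible neurons forces a fixed-size universal approximator to use more bits. For the floor--exponential activation of Cheng, Wang and Wang on $[0,1]^d$, $d\ge2$, it does, and we determine by how much. We prove that $d+2$ is the minimal neuron count for this activation when skip connections to the output are allowed. With this many neurons, uniform accuracy $\eps$ on the H\"older class of smoothness $s>\max\{2,(d+1)/2\}$ costs $\Theta(\eps^{-(d+1)/s}\log(1/\eps))$ bits, although the metric entropy is only $\Theta(\eps^{-d/s})$. For analytic functions the cost is $\Theta(\log^{d+2}(1/\eps))$, against an entropy of $\Theta(\log^{d+1}(1/\eps))$. The upper bounds store a polynomial in a single weight. The lower bounds come from an integer Hankel determinant and apply to the magnitude of arbitrary real parameters. Five more neurons reduce the cost on the H\"older class to $O(\eps^{-d/s}\log(1/\eps))$. A constant number of neurons therefore saves a polynomial factor in bits.
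\end{abstract}

\section{Introduction}

With a suitable activation, one network architecture approximates every continuous function on $[0,1]^d$ to any accuracy \cite{MP}, and the activation can be elementary \cite{Yar21,ZSY}. Cheng, Wang and Wang \cite{CWW} recently showed how small such networks can be. A lookup activation needs only $d+1$ hidden neurons. The floor--exponential activation
\[
\sigma(t)=\begin{cases}2^t-1,&t<0,\\ \lfloor t\rfloor,&t\ge0,\end{cases}
\]
whose two branches also appear in \cite{FLES}, is universal with $d+3$ neurons, or with $d+2$ and a skip connection. They measure storage by the total binary length of the parameters. For smoothness $s\le1$, all their networks match the metric entropy $\eps^{-d/s}$ up to a logarithm, so that minimizing the neuron count costs almost no storage. We study two questions about what happens for smoother targets.

\paragraph{Can the smallest network exploit smoothness?}
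The networks of \cite{CWW} store one value per grid cell, and hence use at least order $\eps^{-d}$ bits however smooth the target is \cite[Remark~5.3]{CWW}. Fan et al.\ \cite{Fan} evaluate local Taylor polynomials with a network whose size grows with $s$. The logarithm of their largest parameter is $O(\eps^{-2d/s}\log(1/\eps))$. We show that no additional neuron is needed to profit from smoothness. With different weights, the $(d+2)$-neuron network reaches the exponent $(d+1)/s$, and it approximates analytic functions with polylogarithmically many bits (Theorem~\ref{thm:upper}).

\paragraph{Can a few more neurons save bits?}
To our knowledge, all earlier lower bounds on the storage of fixed-size universal approximators count networks and compare the count with the entropy \cite{CWW,LSYZ}. Such bounds cannot separate two fixed universal architectures. Indeed, for their activation, $L^p$ error and $s\le1$, Li et al.\ \cite{LSYZ} show that the optimal total number of bits has the same order at all widths from $2d+3$ on. We prove that for $\sigma$ and large enough $s$, \textbf{the exponent $(d+1)/s$ is exact at the minimal neuron count} (Theorem~\ref{thm:lower}), whereas five more neurons lower it to $d/s$ (Theorem~\ref{thm:more}). Table~\ref{tab:comparison} compares these bounds.

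\begin{table}[t]
\caption{Storage of fixed-size networks at accuracy $\eps$. The entropy is $\Theta(\eps^{-d/s})$ for smoothness $s$ and $\Theta(\log^{d+1}\frac1\eps)$ for analytic targets. Here $s_d=\max\{2,(d+1)/2\}$, and $^\dagger$ marks bounds on the logarithm of the largest parameter.}
\label{tab:comparison}
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Reference}&\textbf{Neurons}&\textbf{Activation}&\textbf{Targets}&\textbf{Bits}\\
\midrule
Fan et al.\ \cite{Fan}&grows with $d,s$&several&$s>0$&$O(\eps^{-2d/s}\log\frac1\eps)^\dagger$\\
Li et al.\ \cite{LSYZ} ($L^p$)&$O(d)$&dyadic--triangular&$s\le1$&$\Theta(\eps^{-d/s})^\dagger$\\
Cheng et al.\ \cite{CWW}&$d+1$&lookup&$s\le1$&$\Theta(\eps^{-d/s})$\\
&$d+2$ (skip)&$\sigma$&$s\ge1$&$O(\eps^{-d}\log\frac1\eps)$\\
\midrule
Theorems~\ref{thm:upper}, \ref{thm:lower}&$d+2$ (skip)&$\sigma$&$s>s_d$&$\Theta(\eps^{-(d+1)/s}\log\frac1\eps)$\\
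Theorems~\ref{thm:upper}, \ref{thm:lower}&$d+2$ (skip)&$\sigma$&analytic&$\Theta(\log^{d+2}\frac1\eps)$\\
Theorem~\ref{thm:more}&$d+7$ (skip)&$\sigma$&$s>1$&$O(\eps^{-d/s}\log\frac1\eps)$\\
\bottomrule
\end{tabular}
\end{table}

Our \textbf{main contributions} are the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A lower bound beyond entropy.} Every $\sigma$-network with at most $d+2$ neurons needs $\Omega(\eps^{-(d+1)/s}\log(1/\eps))$ bits in the worst case when $s>s_d$. For noninteger $s$, one function is this hard at every small $\eps$. The proof also shows that both neuron counts of \cite{CWW} for $\sigma$ are minimal.
\item \textbf{A matching construction.} One exponential neuron and one floor neuron evaluate an arbitrary polynomial modulo one. This attains the lower bound, including its logarithm.
\item \textbf{A separation between fixed sizes.} With $d+7$ neurons the bit complexity is within a logarithm of the entropy for every $s>1$.
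\end{enumerate}
Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:minimal} treats $d+2$ neurons, Section~\ref{sec:more} treats $d+7$, and Section~\ref{sec:discussion} lists limitations and open problems. The longer proofs are in the appendices.

\section{Setting}
\label{sec:setting}

Throughout, $d\ge2$, $s>1$ and $s_d:=\max\{2,(d+1)/2\}$. Asymptotic notation refers to $\eps\to0$. The positive constants $c,C$ depend only on $d$ and the function class, and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, except that $|\kappa|$ is the order of a multi-index. The fractional part of $t$ is $\{t\}$, its distance to $\Z$ is $\|t\|_\T$, and $\|g\|_\infty:=\sup_{\bx\in[0,1]^d}|g(\bx)|$.

\paragraph{Function classes.}
Write $s=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. The class $\Hs$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by $1$, those of order $k$ being $\alpha$-H\"older with constant $1$. The class $\An$ consists of the real functions on $[0,1]^d$ with a holomorphic extension of modulus at most $1$ to $\{\bm z\in\C^d:\max_j|z_j|<2\}$. Their $\eps$-entropies are $\Theta(\eps^{-d/s})$ and $\Theta(\log^{d+1}(1/\eps))$ \cite{KT}. Polynomials of total degree less than $n$ approximate $\Hs$ uniformly within $Cn^{-s}$ by Jackson's theorem \cite{Lor}, and $\An$ within $Ce^{-cn}$ by Taylor expansion.

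\paragraph{Networks.}
We use the networks with skip connections of \cite{CWW}:
\[
h_0=\bx,\qquad h_k=\sigma(W_kh_{k-1}+\bm b_k)\in\R^{n_k},\qquad
\Phi(\bx)=\sum_{k=1}^L\bm a_k\cdot h_k+b_{L+1}.
\]
Let $\Net_\nu$ be the set of these networks with $n_1+\dots+n_L\le\nu$, of any depth. A network has \emph{no skip connection} if $\bm a_k=0$ for $k<L$. On a given set of inputs, a neuron is a \emph{floor} if its preactivation is nonnegative there, and an \emph{exponential} if it is negative there.

\paragraph{Bit complexity.}
As in \cite{CWW}, $\bit(\Phi)$ is the total length of the signs, numerators and denominators of the nonzero parameters of a rational network, written in binary and in lowest terms. For real parameters, $\mg(\Phi)$ denotes their largest absolute value. Thus $\log_2\mg(\Phi)\le\bit(\Phi)$.

\begin{definition}[Bit complexity at a given neuron count]
For a class $\mathcal F$, put
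\[
\bit_\nu(\mathcal F,\eps):=\sup_{f\in\mathcal F}\min\{\bit(\Phi):\Phi\in\Net_\nu\text{ rational},\ \|f-\Phi\|_\infty\le\eps\},
\qquad\min\varnothing:=\infty.
\]
\end{definition}
The minimum runs over all architectures and all parameter choices. A lower bound must therefore exclude every way of encoding $f$.

\section{Exact bit complexity: $d+2$ hidden neurons}
\label{sec:minimal}

\subsection{Sufficiency: a polynomial in one weight}
\label{sec:upper}

The construction in \cite{CWW} gives the exponential neuron large weights, so that it shifts a table of digits. We give it very small weights. In the expansion $A(1+1/Z)^m=\sum_k\binom mkAZ^{-k}$, the binomial coefficients are integers. Modulo one, only the fractional parts of the numbers $AZ^{-k}$ matter, and the base-$Z$ digits of $A$ prescribe these separately. For example, $200100.25\cdot1.0001^m$ has fractional parts $0.25$, $0.26002\ldots$, $0.27205\ldots$, $0.28607\ldots$ for $m=0,1,2,3$. They follow the polynomial $0.25+0.01m+0.002\binom m2$.

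This is a form of Kronecker substitution; see \cite{LZ} for related evaluation of polynomials by a few operations on long integers. In several variables the substitution has to be graded by total degree, so that the tail of the expansion does not read the stored digits.

\begin{lemma}[Polynomials modulo one]
\label{lem:poly}
Let $K\ge1$ and $n,M\ge2$ be integers and $0<\eta<1$. Let $P_0,\dots,P_{K-1}$ be real polynomials in $d$ variables of total degree less than $n$. Let $Z$ be the least power of two with $Z\ge8(dM)^n/\eta$. There are nonnegative dyadic rationals $A,w_1,\dots,w_d$, each of $O(Kn^d\log Z)$ bits, such that for $0\le\ell<K$ and $\mm\in\{0,\dots,M\}^d$,
\[
t:=\bw\cdot\mm-\ell\log_2Z-2<0,\qquad \|A2^t-P_\ell(\mm)\|_\T\le\eta.
\]
\end{lemma}
The proof is in Appendix~\ref{app:poly}.

\paragraph{The network.}
Let $f$ belong to $\Hs$ or $\An$, and let $\eps<1$. Choose a polynomial $p$ of degree less than $n$ with $\|f-p\|_\infty\le\eps/4$, where $n=O(\eps^{-1/s})$ or $n=O(\log(1/\eps))$, respectively. Choose $M=\lceil C/\eps\rceil$ so that $f$ varies by at most $\eps/4$ on cubes of side $1/M$. Apply Lemma~\ref{lem:poly} with $K=1$, $\eta=\eps/32$ and $P_0(\mm)=\frac12+\frac18p(\mm/M)$, and set
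\begin{align*}
\mm&:=\sigma(M\bx)=\lfloor M\bx\rfloor,&&\text{(1st hidden layer)}\\
v&:=\sigma(\bw\cdot\mm-2),&&\text{(2nd hidden layer)}\\
z&:=\sigma(y)=\lfloor y\rfloor,\quad y:=A(v+1),&&\text{(3rd hidden layer)}\\
\Phi(\bx)&:=8A(v+1)-8z-4=8\{y\}-4.&&\text{(output layer)}
\end{align*}
Since $P_0(\mm)\in[\frac14,\frac34]$, we have $|\{y\}-P_0(\mm)|\le\eta$, and so $\|f-\Phi\|_\infty\le3\eps/4$. To remove the skip connection, replace $\{y\}$ by $\sigma(By)/B-\sigma(y)$ with $B=\lceil32/\eps\rceil$. This adds one neuron and an error of at most $\eps/4$. Both networks use $O(n^{d+1}\log(1/\eps))$ bits, which proves:

\begin{theorem}[Upper bound with $d+2$ neurons]
\label{thm:upper}
For every $s>1$,
\[
\bit_{d+2}(\Hs,\eps)=O\bigl(\eps^{-(d+1)/s}\log\tfrac1\eps\bigr),\qquad
\bit_{d+2}(\An,\eps)=O\bigl(\log^{d+2}\tfrac1\eps\bigr).
\]
Networks of widths $(d,1,2)$ with no skip connection satisfy the same bounds.
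\end{theorem}

\subsection{Necessity: the extra dimension cannot be removed}
\label{sec:lower}

The construction spends about $n\log M$ bits on each of about $n^d$ coefficients, whereas $\log M$ bits would describe each one. We show in two steps that every network with $d+2$ neurons loses this factor $n$. The first step determines the form of an accurate network.

\begin{proposition}[The form of an accurate network]
\label{prop:form}
Let $\mathcal F$ be $\Hs$ or $\An$. There are a polynomial $p_0$ with $2p_0\in\mathcal F$, nonconstant on every line, and constants $\eps_0,c>0$ with the following property. Suppose that $\|f-p_0\|_\infty\le\eps_0$, $|\nabla(f-p_0)|\le\eps_0$ on $[0,1]^d$, and $\Phi\in\Net_{d+2}$ satisfies $\|f-\Phi\|_\infty\le\eps\le\eps_0$. Then $\Phi$ has widths $(d,1,1)$, and on some open ball in $[0,1]^d$ of radius $2^{-d-6}$,
\begin{equation}
\label{eq:form}
\Phi=a_0+\bm a\cdot\mm+a'2^{\bw\cdot\mm}+a\lfloor y\rfloor,\qquad
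\mm=\lfloor W\bx+\bm b\rfloor,\qquad y=A2^{\bw\cdot\mm}+B.
\end{equation}
Moreover, $0\le y\le2\mg(\Phi)$ on this ball, $|a|\ge c$, and $W$ is invertible with $\|W^{-1}\|\le\eps/c$.
\end{proposition}
The proof is in Appendix~\ref{app:form}. It combines o-minimality with van der Waerden's theorem. Yarotsky used related finiteness and progression arguments to limit fixed-size networks \cite{Yar21,Yar23}.

\begin{remark}[Minimal neuron counts for $\sigma$]
Taking $f=p_0$ shows that $\Net_{d+1}$ is not dense in $C([0,1]^d)$. With $d+2$ neurons and no skip connection, \eqref{eq:form} reads $\Phi=a_0+a\lfloor y\rfloor$ with $|a|\ge c$. This is impossible for small $\eps$, because the values of $p_0$ on the ball fill an interval whose length is bounded below. Hence the counts $d+2$ and $d+3$ in \cite[Theorem~4.1]{CWW} are both minimal for $\sigma$.
\end{remark}

The second step is arithmetic. Put $e(t):=e^{2\pi it}$. For $N$ a power of two, the Rudin--Shapiro signs $\varsigma_k=\pm1$ satisfy $|\sum_{k=1}^N\varsigma_ke(kt)|\le\sqrt{2N}$ for all real $t$ \cite{Rud}. Define
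\[
T_N(\bx):=(2N)^{-d/2}\operatorname{Re}\prod_{j=1}^d\sum_{k=1}^N\varsigma_ke(kx_j),\qquad \mu:=2^{-1-d/2}.
\]
Then $|T_N|\le1$, and its Fourier coefficients on $\{1,\dots,N\}^d$ have modulus $\mu N^{-d/2}$. For a lattice $\Gamma\subset\R^d$ and $g:\R^d\to\R$, let $\rk_\Gamma g$ be the dimension of the span of the translates $g(\gamma+\cdot)$, $\gamma\in\Gamma$. Let $\mathbb B(R)$ be the closed ball of radius $R$ about the origin.

\begin{proposition}[Determinant obstruction]
\label{prop:det}
There are $c,C>0$, depending only on $d$, with the following property. Let $N\ge C$ be a power of two, $H\ge C$ and $b\ge0$. Let every point of $\R^d$ be within $1/(HN^2)$ of the lattice $\Gamma$. Let $y,G:\R^d\to\R$ be Borel functions with $\rk_\Gamma y\le2$ and $\rk_\Gamma G\le N^d/16$. Suppose that on $\mathbb B(5\sqrt d)$,
\[
0\le y\le2^b,\qquad \lfloor y\rfloor=G+\lambda(T+E),\qquad |E|\le\mu/8,
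\]
where $T$ is a translate of $T_N$ and $0<|\lambda|\le\frac12H^{-1}N^{-(d+1)/2}$. Then $b\ge cN^{d+1}\log H$.
\end{proposition}
The proof is in Appendix~\ref{app:det}. It begins as in Pisot's theorem on powers that stay close to integers \cite{Pis,Sal}: if $b$ is small, the integer Hankel matrix $\bigl(\lfloor y(\gamma+\bx)\rfloor\bigr)$ has low rank. We then find a basis of its rows that lies on a few short lattice segments. Smooth functions are extremely close to polynomials on those segments. This gives a nonsingular integer matrix with order $N^d$ singular values below $H^{-cN}$, and only a large $2^b$ can keep its determinant at least one in modulus.

\begin{theorem}[Lower bound with $d+2$ neurons]
\label{thm:lower}
For $s>s_d$,
\[
\bit_{d+2}(\Hs,\eps)=\Theta\bigl(\eps^{-(d+1)/s}\log\tfrac1\eps\bigr),\qquad
\bit_{d+2}(\An,\eps)=\Theta\bigl(\log^{d+2}\tfrac1\eps\bigr).
\]
The lower bounds also hold for real parameters, with $\log_2\mg(\Phi)$ in place of $\bit(\Phi)$. For $\An$, and for $\Hs$ with $s\notin\Z$, a single function in the class obeys the lower bound for all small $\eps$.
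\end{theorem}
Appendix~\ref{app:lower} deduces this from the two propositions.

\section{Removing the extra dimension: $d+7$ neurons}
\label{sec:more}

For bounded degree, Lemma~\ref{lem:poly} spends only $O(\log(1/\eps))$ bits on each polynomial. It is therefore enough to compute the address of a coarse cell containing $\bx$ and to store one Taylor polynomial per cell. Doing so with a second grid would take $d$ more neurons. Instead, we express a coarse address as a polynomial modulo one in the fine coordinates $\mm$.

\begin{lemma}[Coarse addresses]
\label{lem:address}
Fix an integer $q\ge1$. For integers $2\le D\le M$, there are a map $r:\{0,\dots,M\}^d\to\{0,\dots,D^d-1\}$ and a real polynomial $P$ of degree $O_{d,q}(M^{2/q}\log M)$ such that
\begin{gather*}
r(\mm)=r(\mm')\ \Longrightarrow\ \max_j|m_j-m_j'|\le4(2q+1)M/D,\\
\bigl\|P(\mm)-(r(\mm)+\tfrac12)D^{-d}\bigr\|_\T\le D^{-d}/8.
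\end{gather*}
\end{lemma}
The proof is in Appendix~\ref{app:address}.

\paragraph{The network.}
Let $f\in\Hs$, take $M$ as in Section~\ref{sec:upper}, and put $q=\lceil4s\rceil$ and $D=\lceil C\eps^{-1/s}\rceil$. Then $D\le M$ for small $\eps$. Apply Lemma~\ref{lem:poly} to $P$ with $K=1$ and $\eta=D^{-d}/8$. The resulting $y'=A'2^{\bw'\cdot\mm-2}$ satisfies
\begin{equation}
\label{eq:address}
r(\mm)=\lfloor D^dy'\rfloor-D^d\lfloor y'\rfloor.
\end{equation}
Its parameters take $O(M^{2(d+1)/q}\log^{d+2}M)=o(\eps^{-d/s})$ bits.

For each value $\ell$ of $r$, let $p_\ell$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at one point $\mm/M$ with $r(\mm)=\ell$. Put $p_\ell=0$ for unused addresses. If the constant in $D$ is large, $|f(\mm/M)-p_{r(\mm)}(\mm/M)|\le\eps/4$ for all $\mm$. Apply Lemma~\ref{lem:poly} again, with $K=D^d$, $n=\lceil s\rceil$, $\eta=\eps/32$ and $P_\ell(\mm)=\frac12+\frac18p_\ell(\mm/M)$. This gives $A,\bw,Z$ with $O(\eps^{-d/s}\log(1/\eps))$ bits. Let $Q$ be the common denominator of the $w_j$. The nonnegative integer $J:=Q\bw\cdot\mm$ passes through $\sigma$ unchanged. The layers are
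\begin{align*}
&\mm=\sigma(M\bx),&&\text{(1st hidden layer)}\\
&\sigma(\bw'\cdot\mm-2),\quad\sigma(J),&&\text{(2nd hidden layer)}\\
&\sigma(D^dy'),\quad\sigma(y'),\quad\sigma(J),&&\text{(3rd hidden layer)}\\
&v=\sigma(J/Q-r(\mm)\log_2Z-2),&&\text{(4th hidden layer)}\\
&z=\sigma(A(v+1)),&&\text{(5th hidden layer)}\\
&\Phi=8A(v+1)-8z-4.&&\text{(output layer)}
\end{align*}
By \eqref{eq:address}, every preactivation is affine in the preceding layer. The error estimate of Section~\ref{sec:upper} applies, and we obtain:

\begin{theorem}[Five more neurons]
\label{thm:more}
For every $s>1$, $\bit_{d+7}(\Hs,\eps)=O(\eps^{-d/s}\log\frac1\eps)$. Hence, for $s>s_d$,
\[
\bit_{d+2}(\Hs,\eps)\big/\bit_{d+7}(\Hs,\eps)=\Omega(\eps^{-1/s}).
\]
\end{theorem}

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
The lower bound concerns the activation $\sigma$ and is proved only for $s>s_d$. The condition $s>(d+1)/2$ makes the Hankel determinants vanish, and $s>2$ makes the lattice segments short. We do not claim that either condition is necessary. The constants are not tracked, and the threshold for $\eps$ depends on o-minimal bounds and van der Waerden numbers.

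\paragraph{Open problems.}
(i) Is the exponent for $d+2$ neurons equal to $\min\{d,(d+1)/s\}$ for every $s>1$?
(ii) At which neuron count between $d+3$ and $d+7$ does the exponent reach $d/s$?
(iii) Does Theorem~\ref{thm:lower} extend to widths $(d,1,2)$ with no skip connection?

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:poly}}
\label{app:poly}

\paragraph{Step 1: a graded substitution.}
Put $g_j=n^{d-1}+n^{j-1}$ for $j<d$ and $g_d=n^{d-1}$. For a multi-index $\kappa$, let
\[
\iota(\kappa):=\sum_jg_j\kappa_j=|\kappa|n^{d-1}+\sum_{j<d}\kappa_jn^{j-1}.
\]
If $|\kappa|<n$, the base-$n$ digits of $\iota(\kappa)$ are $\kappa_1,\dots,\kappa_{d-1},|\kappa|$. The positions $K\iota(\kappa)+\ell$, for $|\kappa|<n$ and $0\le\ell<K$, are therefore distinct and smaller than $Kn^d$. If $|\kappa|\ge n$, then $K\iota(\kappa)+\ell\ge Kn^d+|\kappa|-n$.

Write $P_\ell(\mm)=\sum_\kappa c_{\ell\kappa}\binom{\mm}{\kappa}$, where $\binom{\mm}{\kappa}=\prod_j\binom{m_j}{\kappa_j}$ and $c_{\ell\kappa}=0$ for $|\kappa|\ge n$. Define
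\[
A_0:=\sum_{\ell<K}\sum_{|\kappa|<n}\lfloor Z\{c_{\ell\kappa}\}\rfloor\,Z^{K\iota(\kappa)+\ell-1}<Z^{Kn^d-1}.
\]
For all $\ell<K$ and all $\kappa$,
\begin{equation}
\label{eq:digit}
\bigl\|A_0Z^{-K\iota(\kappa)-\ell}-c_{\ell\kappa}\bigr\|_\T\le Z^{-1-\max\{0,|\kappa|-n\}}.
\end{equation}
For $|\kappa|<n$, this holds because the two fractional parts have the same first base-$Z$ digit. For $|\kappa|\ge n$, it follows from the bound on $A_0$.

\paragraph{Step 2: the binomial expansion.}
We have
\[
A_0Z^{-\ell}\prod_j(1+Z^{-Kg_j})^{m_j}=\sum_\kappa\binom{\mm}{\kappa}A_0Z^{-K\iota(\kappa)-\ell}.
\]
The binomial coefficients are integers, and those with $|\kappa|=k$ sum to at most $(dM)^k/k!$. By \eqref{eq:digit} and $Z\ge dM$, this expression differs from $P_\ell(\mm)$ modulo one by at most $e(dM)^n/Z\le\eta/2$.

\paragraph{Step 3: rational weights.}
Put $A=4A_0$, and round $\log_2(1+Z^{-Kg_j})\le2/Z$ down to a multiple $w_j$ of $Z^{-Kn^d}$. Both before and after rounding, $0\le\bw\cdot\mm\le1$. Hence $t<0$, and rounding changes $A2^t$ by at most $2A_0dMZ^{-Kn^d}\le2dM/Z\le\eta/2$. The bit lengths follow from the definitions.\qed

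\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Proposition~\ref{prop:form}}
\label{app:form}

Call $F:\R^d\to\R$ \emph{tame} if it can be computed from the coordinates and real constants in at most $100d^2$ steps, each an addition, a multiplication or an application of $t\mapsto2^t$. Tame functions form finitely many families definable in the real exponential field, which is o-minimal \cite{Wil}. We use the following consequences of o-minimality \cite[Chapters~3--4]{vdD}. The sets in a definable family have a bounded number of connected components. Dimension does not increase under closure or definable maps. A definable set that maps to $\R^k$ with fibers of dimension at most $l$ has dimension at most $k+l$.

\begin{lemma}[A polynomial far from tame functions]
\label{lem:tame}
There are a polynomial $p_0$ with $2p_0\in\mathcal F$, nonconstant on every line, and an integer $k_0\ge3$ such that the following holds. For every $c>0$ there is $\delta>0$ for which no tame $F$ satisfies $|F-p_0|\le\delta$ at $k_0$ collinear points of $[0,1]^d$ with mutual distances at least $c$.
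\end{lemma}
\begin{proof}
Let $V_n\subset\R^{n+1}$ be the closure of the set of vectors $(F(\bx+i\bv))_{i=0}^n$, with $F$ tame and $\bx,\bv\in\R^d$. Its dimension is at most a constant $C_0$ independent of $n$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$. For $\bv\ne0$, the linear map $p\mapsto(p(\bx+i\bv))_{i=0}^n$ from $\mathcal P_n$ to $\R^{n+1}$ is onto. The polynomials whose image lies in $V_n$ for some $\bx$ and some $\bv\ne0$ thus form a definable set of dimension at most $\dim\mathcal P_n-(n+1)+C_0+2d$. Fix $n\ge C_0+2d$. This set then has empty interior, and we choose $p_0$ outside it with $2p_0\in\mathcal F$. Constants are tame, so $p_0$ is nonconstant on every line.

Choose $k_0\ge3$ larger than the number of components in which any set $\{|F-p_0|\le\delta\}$ meets any line. If such a set contains $k_0$ points as in the statement, it contains a segment in the cube of length at least $c$. The vectors of values of $p_0$ at $n+1$ equally spaced points spanning such a segment form a compact set disjoint from $V_n$. Take $\delta$ smaller than its distance from $V_n$ in the maximum norm.
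\end{proof}

Say that $\Phi$ \emph{degenerates} if it is within $C\eps$ of a tame function at $k_0$ collinear points of the cube with mutual distances at least $c$. The constants $c,C$ arising below do not depend on $\Phi$, $f$, $\eps$ or $\eps_0$. By Lemma~\ref{lem:tame}, degeneration is impossible once $\eps_0$ is small.

If $n_1<d$, then $\Phi$ is constant on a line through the center of the cube, and degenerates. So $n_1\ge d$, and at most two neurons lie beyond the first layer. Start from the ball inscribed in the cube and halve its radius once for each first-layer neuron. We obtain an open ball $\mathcal B_1$ of radius $2^{-d-3}$ on which each of these neurons stays on one branch.

\paragraph{Step 1: at least $d$ first-layer neurons are floors on $\mathcal B_1$.}
Otherwise, all of the first-layer floors are constant on some diameter of $\mathcal B_1$. On it, the first-layer outputs and the second-layer preactivations agree with tame functions. Since $\sigma$ is nondecreasing, the branch of each later neuron is decided by comparing a second-layer preactivation with a threshold. By the bound on components, all branches are fixed on a closed subsegment $S$ of length $|S|\ge c$.

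Suppose first that a second-layer floor $\lfloor y\rfloor$ feeds a third-layer exponential. Either $\lfloor y\rfloor$ is constant on a subsegment of length $|S|/(2k_0)$, or every such subsegment contains a point where $\lfloor y\rfloor=y$. In both cases $\Phi$ degenerates.

In all other cases $\Phi=F+\bm a\cdot\bm z$ on $S$, where $F$ is tame and $\bm z\in\Z^k$, $k\le2$, lists the later floors. Each $z_i$ is the floor of a tame function, except that possibly $z_2=\lfloor Az_1+B\rfloor$. In that event, replacing $z_2$ by $z_2-\lfloor A\rfloor z_1$ and adjusting $\bm a$ lets us assume $0\le A<1$. Each $z_i$ is then within $2$ of a tame function. For all sufficiently close $\bx,\bx'\in S$, continuity of $f$ and of tame functions gives
\[
\bm z(\bx)-\bm z(\bx')\in\{-1,0,1\}^k,\qquad|\bm a\cdot(\bm z(\bx)-\bm z(\bx'))|\le3\eps.
\]
Let $\bm a_*$ be the orthogonal projection of $\bm a$ onto the span of these increments. Only finitely many sets of increments are possible, so $|\bm a_*|\le C\eps$. The function $(\bm a-\bm a_*)\cdot\bm z$ is locally constant on $S$, hence constant. Again $\Phi$ degenerates.

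\paragraph{Step 2: the widths are $(d,1,1)$.}
Take a segment in the cube of length at least $c$. Color a sufficiently large, fixed number of equally spaced points on it. The color records, for every neuron, its branch and whether the fractional part of its preactivation is below $\frac12$. Van der Waerden's theorem gives a monochromatic arithmetic progression of $k_0$ points, with gap bounded below.

If a preactivation is affine along this progression, then so is its floor: the second differences of the floor are integers of modulus less than $1$. Consequently,
\begin{equation}
\label{eq:prog}
\text{$\Phi$ degenerates if every floor has an affine preactivation on the progression.}
\end{equation}
This excludes one hidden layer. With two hidden layers, $n_1\le d+1$, so by Step~1 at most one first-layer neuron is an exponential on $\mathcal B_1$. Since $d\ge2$, it is constant on some diameter, and \eqref{eq:prog} applies there. Thus the widths are $(d,1,1)$, and the first layer equals $\mm=\lfloor W\bx+\bm b\rfloor$ on $\mathcal B_1$.

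\paragraph{Step 3: the grid is fine in every direction.}
Let $\bu$ be a unit vector. Since $p_0$ is nonconstant on every line, compactness gives $c_1\in(0,1)$, independent of $\bu$ and $\mathcal B_1$, such that the diameter in direction $\bu$ contains a segment of length $c_1$ on which $|\partial_{\bu}p_0|\ge2c_1$. There $|\partial_{\bu}f|\ge c_1$ if $\eps_0\le c_1$. This segment splits into at most $d|W\bu|+d+1$ intervals on which $\mm$, and hence $\Phi$, is constant. On each interval $f$ varies by at most $2\eps$. Therefore $c_1^2\le2\eps(d|W\bu|+d+1)$, which gives $|W\bu|\ge c/\eps$ for small $\eps_0$.

\paragraph{Step 4: the last two neurons.}
Let $\bw$ be the second-layer weight vector. The branch of each later neuron is decided by comparing $\bw\cdot\mm$ with a threshold. If $\bw=0$, both branches are fixed. Otherwise, $\bw\cdot\mm$ is within $\sqrt d\,|\bw|$ of an affine function whose gradient has norm $|W^\top\bw|\ge c|\bw|/\eps$. Each comparison is then constant on either side of a slab of width $O(\eps)$. So both branches are fixed on a ball $\mathcal B\subset\mathcal B_1$ of radius $2^{-d-6}$.

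Apply \eqref{eq:prog} on a diameter of $\mathcal B$. It forces the second-layer neuron to be an exponential and the third-layer neuron to be a floor, which gives \eqref{eq:form}. The exponential has output in $(-1,0)$, so $0\le y\le2\mg(\Phi)$. Finally, $\Phi+a\{y\}$ agrees with a tame function on the progression. Lemma~\ref{lem:tame} gives $|a|+2\eps_0>\delta$, and hence $|a|\ge\delta/2$ for small $\eps_0$.\qed

\subsection{Proof of Proposition~\ref{prop:det}}
\label{app:det}

Put
\[
z=\lfloor y\rfloor,\qquad R=\lambda(T+E),\qquad r_0=N^{d+1},\qquad\rho=N^d/16,\qquad h=1/(HN^2).
\]
On $\mathbb B(5\sqrt d)$ we have $z=G+R$ and $|R|\le H^{-1}r_0^{-1/2}$. We may assume $4^b\le H^{r_0/4}$, since otherwise the conclusion holds. Throughout, $N$ and $H$ are large in terms of $d$.

\paragraph{Step 1: the Hankel matrix has rank less than $r_0$.}
Consider an $r\times r$ matrix $\mathsf Z=(z(\gamma_i+\bx_l))$, with $r\le r_0$, $\gamma_i\in\Gamma$ and all arguments in $\mathbb B(5\sqrt d)$. Define $\mathsf R$ in the same way from $R$, and let $s_1\ge s_2\ge\cdots$ denote singular values. From $0\le z\le2^b$, $z=y-\{y\}$ and $z=G+R$ we get
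\[
s_1(\mathsf Z)\le r2^b,\qquad s_3(\mathsf Z)\le r,\qquad
s_{\rho+i}(\mathsf Z)\le s_i(\mathsf R),\qquad\sum_is_i(\mathsf R)^2\le r_0H^{-2}.
\]
Since $r_0^\rho\le2^{r_0}$ and $\max\{1,t\}\le\exp(t^2/2)$, it follows that
\begin{equation}
\label{eq:large}
\prod_i\max\{1,s_i(\mathsf Z)\}\le4^br_0^\rho\exp(r_0/2)\le4^{b+r_0}.
\end{equation}
If $r=r_0$, the inequality of arithmetic and geometric means and $r_0-\rho\ge r_0/2$ give
\[
|\det\mathsf Z|\le4^br_0^\rho(2H^{-2})^{(r_0-\rho)/2}\le(32/H)^{r_0/4}<1.
\]
This determinant is an integer, so it vanishes.

\paragraph{Step 2: a basis of rows on few short segments.}
Choose $\bv\in\Gamma$ with $h\le|\bv|\le3h$, by approximating a point of norm $2h$. Put $\bu=\bv/|\bv|$ and $\theta=1/(16\pi\sqrt d)$. Take a $\theta/(2N)$-net of the disc $\{\bx-\sqrt d\,\bu:\bx\perp\bu,\ |\bx|\le\sqrt d\}$ with $Q\le CN^{d-1}$ points, and move each point by at most $h$ to a lattice point $\gamma_q$. The \emph{row points} are
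\[
\gamma_{j,q}=\gamma_q+j\bv,\qquad0\le j\le\lceil2\sqrt d/|\bv|\rceil,\qquad1\le q\le Q.
\]
They lie in $\mathbb B(2\sqrt d)$, and every point of $[0,1]^d$ is within $\theta/N$ of one of them. Row $(j,q)$ is the function $z(\gamma_{j,q}+\cdot)$. Order the rows first by $j$ and then by $q$.

For $0\le i\le N^2$, put $X_i=\mathbb B(2\sqrt d+i|\bv|)\subset\mathbb B(3\sqrt d)$. Let $I_i$ be the set of rows that are not linear combinations of earlier rows on $X_i$. These form a basis of the rows on $X_i$, so $|I_i|<r_0$ by Step~1. Also $I_i\subset I_{i+1}$. We can therefore fix $i<N^2$ with $|I_{i+1}\setminus I_i|\le r_0/N^2=N^{d-1}$. Write $I=I_i$ and $X=X_i$.

If row $(j,q)$ is a combination of earlier rows on $X_{i+1}$, evaluate that relation at $\bx+\bv$ for $\bx\in X$. It shows that row $(j+1,q)$, when present, is a combination of earlier rows on $X$. Thus $(j+1,q)\in I$ implies $(j,q)\in I_{i+1}$. Every maximal run of consecutive indices $j$ in $I$, with $q$ fixed, consequently starts at $j=0$ or just after an element of $I_{i+1}\setminus I$. There are at most $Q+N^{d-1}$ runs. Cut them into \emph{pieces} of at most $N^2$ points. This gives at most $Q+2N^{d-1}\le C_1N^{d-1}$ pieces, each lying on a segment in direction $\bu$ of length at most $3/H$.

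\paragraph{Step 3: many smooth combinations of columns.}
Put $k=\lfloor N/(4C_1)\rfloor$. Fix a smooth probability density $\psi$ supported in $[0,1]^d$. Following Ehrenpreis's standard construction of cutoffs, let $\chi$ be the convolution of $\mathbf1_{[0,1]^d}$ with $k$ copies of $k^d\psi(k\,\cdot)$. Then $\chi\ge0$ is supported in $[0,2]^d\subset X$, its integer translates sum to $1$, and $\|\partial_{\bu}^l\chi\|_{L^1}\le(Ck)^l$ for $l\le k$.

Let $\Xi=\{1,\dots,N\}^d$, and extend $E$ by zero outside $\mathbb B(5\sqrt d)$. For $\alpha\in\C^\Xi$ and $\gamma\in\R^d$, define
\[
\varphi_\alpha(\bx)=\chi(\bx)\sum_{\xi\in\Xi}\alpha_\xi e(-\xi\cdot\bx),\qquad
F_\alpha(\gamma)=\int\varphi_\alpha(\bx)(T+E)(\gamma+\bx)\,d\bx.
\]
Derivatives in $\gamma$ can be moved onto $\varphi_\alpha$. So $F_\alpha$ is smooth, and the Leibniz rule gives
\begin{equation}
\label{eq:deriv}
|\partial_{\bu}^kF_\alpha|\le2N^{d/2}(CN)^k|\alpha|.
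\end{equation}
Let $E_\gamma$ be the $\Z^d$-periodization of $\chi\,E(\gamma+\cdot)$. It is bounded by $\mu/8$, and
\[
F_\alpha(\gamma)=\sum_{\xi\in\Xi}\alpha_\xi\bigl(\widehat T(\xi)e(\xi\cdot\gamma)+\widehat{E_\gamma}(\xi)\bigr),\qquad
\sum_\xi|\widehat{E_\gamma}(\xi)|^2\le(\mu/8)^2.
\]
For $\bx\in[0,1]^d$, let $\gamma(\bx)$ be the first nearest row point. Define two operators from $\C^\Xi$ to $L^2([0,1]^d)$ by
\[
(\mathcal L\alpha)(\bx)=F_\alpha(\gamma(\bx)),\qquad
(\mathcal L_0\alpha)(\bx)=\sum_{\xi\in\Xi}\alpha_\xi\widehat T(\xi)e(\xi\cdot\bx).
\]
The second is $\mu N^{-d/2}$ times an isometry. By the choice of $\theta$, $|e(\xi\cdot\gamma(\bx))-e(\xi\cdot\bx)|\le\frac18$. Hence $\mathcal L-\mathcal L_0$ has Hilbert--Schmidt norm at most $\mu/4$, and at most $N^d/4$ of its singular values exceed $\frac12\mu N^{-d/2}$. There is thus a subspace $U_0$ of dimension at least $3N^d/4$ on which
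\begin{equation}
\label{eq:below}
\max_{j,q}|F_\alpha(\gamma_{j,q})|\ge\|\mathcal L\alpha\|_{L^2}\ge\tfrac12\mu N^{-d/2}|\alpha|.
\end{equation}

\paragraph{Step 4: many of them are tiny on the basis rows.}
Impose two sets of linear conditions on $\alpha\in U_0$. First, require $\int\varphi_\alpha(\bx)G(\gamma+\bx)\,d\bx=0$ at every row point $\gamma$. These are at most $\rho$ independent conditions. Second, require $\partial_{\bu}^lF_\alpha=0$ for $0\le l<k$ at the first point of every piece. These are at most $N^d/4$ conditions. A subspace $U$ of dimension at least $N^d/2-\rho$ remains.

For $\alpha\in U$, Taylor's theorem, \eqref{eq:deriv} and $k!\ge(cN)^k$ bound $|F_\alpha|$ on every piece by $2N^{d/2}(C/H)^k|\alpha|$. Together with \eqref{eq:below}, this gives, for large $H$ and $N$,
\begin{equation}
\label{eq:tiny}
\max_{(j,q)\in I}|F_\alpha(\gamma_{j,q})|\le r_0^{-1}H^{-k/2}\max_{j,q}|F_\alpha(\gamma_{j,q})|.
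\end{equation}

\paragraph{Step 5: a nonzero integer determinant.}
Put $r=|I|$. Choose $\bx_1,\dots,\bx_r\in X$ so that $\mathsf Z=(z(\gamma_{j,q}+\bx_l))_{(j,q)\in I,\,l\le r}$ is invertible. As functions on all row points, the columns $z(\cdot+\bx_l)$ form a basis of the span of all columns $z(\cdot+\bx)$, $\bx\in X$. For $\alpha\in U$, the first condition of Step~4 gives
\[
F_\alpha(\gamma)=\lambda^{-1}\int\varphi_\alpha(\bx)z(\gamma+\bx)\,d\bx
\]
at all row points. So $F_\alpha=\sum_l\beta_lz(\cdot+\bx_l)$ there, for a unique $\beta\in\C^r$. The map $\alpha\mapsto\beta$ is linear, and it is injective by \eqref{eq:below}.

Require also that $\sum_l\beta_lG(\gamma+\bx_l)=0$ for all $\gamma\in\Gamma$. This leaves a space of vectors $\beta$ of dimension at least $N^d/2-2\rho\ge N^d/4$. For these vectors, at every row point,
\[
|F_\alpha(\gamma)|=\Bigl|\sum_l\beta_lR(\gamma+\bx_l)\Bigr|\le|\beta|.
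\]
Now \eqref{eq:tiny} gives $|\mathsf Z\beta|\le H^{-k/2}|\beta|$. At least $N^d/4$ singular values of $\mathsf Z$ are therefore at most $H^{-k/2}$. By integrality and \eqref{eq:large},
\[
1\le|\det\mathsf Z|\le4^{b+r_0}H^{-kN^d/8}.
\]
Since $k\ge cN$ and $H$ is large, $b\ge cN^{d+1}\log H$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The upper bounds are Theorem~\ref{thm:upper}.

\paragraph{Step 1: the target.}
Take $p_0$ and $\eps_0$ from Proposition~\ref{prop:form}. Put $L=2^{d+6}$, $\Lambda=6dL$ and $N_j=L^j$ for $j\ge1$. Define
\[
\delta_j=c_*N_j^{-s}\ \text{ for }\Hs,\qquad
\delta_j=c_*\exp\bigl(-(4\pi\Lambda+1)dN_j\bigr)\ \text{ for }\An,
\]
where $c_*>0$ is small. In both cases $\sum_{j>i}\delta_j\le\mu\delta_i/16$ for every $i$. Given a small $\eps$, let $i$ be the largest index with $\eps\le\mu\delta_i/16$, and put $N=N_i$. Let
\[
f(\bx)=p_0(\bx)+\sum_{j\in\mathcal J}\delta_jT_{N_j}(\Lambda\bx).
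\]
We take $\mathcal J=\{i\}$ for $\Hs$ with integer $s$. Otherwise we take $\mathcal J=\{1,2,\dots\}$, so that $f$ does not depend on $\eps$.

By Bernstein's inequality, the derivatives of $T_{N_j}$ of order $k$ are $O(N_j^k)$. Each term thus has H\"older norm $O(c_*)$. If $s=k+\alpha$ with $0<\alpha<1$, the same holds for the sum, because $\sum_jN_j^{-\alpha}\min\{1,N_jt\}\le Ct^\alpha$. For $\An$, use the bound $N_j^{d/2}\exp(4\pi d\Lambda N_j)$ for the extension of $T_{N_j}(\Lambda\,\cdot)$ to the polydisc. For small $c_*$, it follows that $f$ lies in the class and meets the hypotheses of Proposition~\ref{prop:form}.

\paragraph{Step 2: reduction to the determinant obstruction.}
Let $\Phi\in\Net_{d+2}$ satisfy $\|f-\Phi\|_\infty\le\eps$. Then \eqref{eq:form} holds on a ball of radius $1/L$, with center $\bx_0$. Extend $\mm$ and $y$ to $\R^d$ by their formulas. On the ball, $\lfloor y\rfloor=G+\lambda(T_N(\Lambda\bx)+E)$, where $\lambda=\delta_i/a$ and
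\begin{align*}
aG&=p_0+\sum_{j\in\mathcal J,\,j<i}\delta_jT_{N_j}(\Lambda\bx)-a_0-\bm a\cdot\mm-a'2^{\bw\cdot\mm},\\
\delta_iE&=\Phi-f+\sum_{j\in\mathcal J,\,j>i}\delta_jT_{N_j}(\Lambda\bx).
\end{align*}
Here $|E|\le\mu/8$ and $0<|\lambda|\le C\delta_i$.

Pass to the coordinates $\Lambda(\bx-\bx_0)$, in which the ball contains $\mathbb B(5\sqrt d)$. Every point is within $C\eps\le C\delta_i$ of the lattice $\Gamma=\Lambda W^{-1}\Z^d$. A translation by $\Gamma$ adds a constant vector to $\mm$ and multiplies $2^{\bw\cdot\mm}$ by a constant. Hence, for small $\eps$,
\[
\rk_\Gamma y\le2,\qquad\rk_\Gamma G\le C+2\sum_{j<i}N_j^d\le N^d/16.
\]

\paragraph{Step 3: the rates.}
Put $H=c\,\delta_i^{-1}N^{-s_d}$ with $c$ small. Then the conditions on $\Gamma$ and $\lambda$ in Proposition~\ref{prop:det} hold. For $\Hs$, we have $N=\Theta(\eps^{-1/s})$ and $H=\Theta(N^{s-s_d})$. For $\An$, both $N$ and $\log H$ are $\Theta(\log(1/\eps))$. In either case $N,H\to\infty$, and Proposition~\ref{prop:det} gives
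\[
\log_2(2+2\mg(\Phi))\ge cN^{d+1}\log(1/\eps).
\]
This proves both lower bounds.\qed

\section{Proof of Lemma~\ref{lem:address}}
\label{app:address}

\paragraph{Step 1: locating an integer from its residues.}
We use Chinese remaindering with small primes, as in division circuits \cite{BCH}. By Bertrand's postulate there are distinct primes $p_1,\dots,p_q$ between $M^{2/q}$ and $O_q(M^{2/q})$. Their product $\Pi$ is at least $M^2\ge MD$. Choose integers $c_i$ with $\sum_ic_i/p_i=\lfloor\Pi/(2M)\rfloor/\Pi$, and put
\[
S(m):=\sum_{i=1}^q\lfloor D\{c_im/p_i\}\rfloor,\qquad
r(\mm):=\sum_{j=1}^dS(m_j)D^{j-1}\bmod D^d.
\]
For $0\le m\le M$, we have $0\le S(m)\le q(D-1)$ and $\|S(m)/D-m/(2M)\|_\T\le(q+1)/D$. Modulo $D$, the $j$th base-$D$ digit $r_j$ of $r(\mm)$ is $S(m_j)$ plus a carry of at most $q$. Hence
\[
\|r_j/D-m_j/(2M)\|_\T\le(2q+1)/D.
\]
Since $|m_j-m_j'|/(2M)\le\frac12$, the first assertion follows.

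\paragraph{Step 2: periodic functions are polynomials modulo one.}
Modulo one, $(r(\mm)+\frac12)D^{-d}$ is a constant plus $dq$ functions, each depending on one $m_j$ and having a prime period $p\in\{p_1,\dots,p_q\}$. Round each to a $p$-periodic function $g$ with values in $p^{-l}\Z$. We can choose $l=O_{d,q}(\log M)$ so that the total error is at most $D^{-d}/8$.

We finish with the argument behind Mahler's expansion \cite{Mah}. Let $\Delta$ be the forward difference operator. Since $(X-1)^p\equiv X^p-1\pmod p$, the operator $\Delta^p$ maps an integer-valued $p$-periodic function to $p$ times another such function. Thus $\Delta^kg(0)\in\Z$ for $k\ge pl$. Newton's formula gives
\[
g(m)\equiv\sum_{k<pl}\Delta^kg(0)\binom mk\pmod1\qquad(m=0,1,2,\dots).
\]
The sum of these polynomials and the constant is the required $P$.\qed

\end{document}
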